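# Categorical Regression in REBEL with Noisy Targets: Global Convexity, Rate Preservation, and No Bias Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

HL-REBEL fits policy log-ratio differences to reward gaps with a tied Gaussian histogram loss. Its known performance bound requires noiseless targets, a padded support, and sufficient smoothing. The known extension to noisy targets adds a bias term that survives a perfect fit. We prove a bound that needs none of the three requirements and, against an optimal comparator, has no bias term. For every support, smoothing scale, and symmetric noise law shared by all pairs, regret is $O((D_0+\log T)/T+\sqrt{C\varepsilon})$. Here $D_0$ is the comparator's initial KL divergence, $C$ is its coverage coefficient, and $\varepsilon$ is the excess risk. The noise need not have a mean. Without noise we recover the earlier theorem for all comparators, and its calibration constant falls from $3.80\sigma^2$ to $2.44\sigma^2$. In the standard on-policy configuration, if targets land in the interior of the support with probability $p$, the worst-case regression term is of exact order $\sigma\sqrt{C\varepsilon}/p$. Two counterexamples show that a floor can reappear for suboptimal comparators and for response-dependent noise.

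## 1 Introduction

REBEL (Gao et al., 2024) improves a policy by solving one pairwise regression per round. Anonymous (2026), called the *source paper* below, replaces its squared loss by a tied version of the HL-Gauss cross-entropy (Imani & White, 2018; Farebrother et al., 2024). The main theorem there, Theorem 2, gives regret $O(T^{-1/2}+\sqrt{C\varepsilon})$ when targets are deterministic and stay inside the support. With noise, the boundary of the support displaces the best prediction for each pair. Corollary F.2 of that paper charges the displacement as regression error, so its bound stays positive however well each round is solved.

We show that this charge is unnecessary. Mirror descent can succeed with biased estimates of the gaps, provided the best responses gain probability at a rate comparable to the current regret. The boundary reduces that rate but does not bring it to zero.

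**Contributions.**

- *Global convexity.* The tied loss is strictly convex on the whole line for every target and every encoder. The smoothing threshold of the source paper disappears, and the calibration constant improves (Theorem 1).
- *No bias floor.* The performance theorem extends to arbitrary symmetric noise, supports, and base distributions (Theorem 2). The proof combines a description of the population minimizer (Proposition 1) with a new potential function.
- *Lower bounds.* The on-policy dependence on the inlier probability is optimal. Neither the comparator term nor the assumption of a shared noise law can be dropped (Theorem 3).

**Related work.** The reduction and its KL telescope come from Gao et al. (2024) and Agarwal et al. (2021). The score identities and the transfer with coefficient one come from the source paper. Huang et al. (2026) prove that on-policy squared-loss REBEL preserves coverage for softmax linear policies. We take coverage as given and study a loss whose minimizer differs from the reward. Imani et al. (2026) bound the discretization bias of an untied histogram head.

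Fitting a potential to inconsistent pairwise data is the subject of HodgeRank (Jiang et al., 2011). When both responses come from one distribution, a misspecified Bradley–Terry fit orders them by Borda count (Rajkumar & Agarwal, 2014; Siththaranjan et al., 2024). The on-policy case of Proposition 1 is a quantitative relative of that fact. Yu (2026) and de Vries et al. (2026) study ordinal policy updates under noise. Our main difficulty is REBEL's use of two different sampling distributions, for which the Borda argument fails. Error inversely proportional to an inlier probability is known for Huber regression (d'Orsi et al., 2021), where symmetric noise leaves the population minimizer unbiased.

## 2 Setup and the noisy HL-REBEL objective

**The reduction.** Contexts are drawn from $\rho$, the response set is countable, and $|r(x,y)|\le R$. Put $B:=2R$ and $J(\pi):=\mathbb E_{\rho,\pi}r$. Round $t$ samples $(x,y,y')\sim\rho\otimes\pi_t\otimes\mu_t$ and returns $\pi_{t+1}$. Its fitted potential is $f_t:=\eta^{-1}\log(\pi_{t+1}/\pi_t)$. A run is *on-policy* if $\mu_t=\pi_t$ for all $t$. We assume measurability in $x$ throughout.

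**Assumption 1 (Support).** All $\pi_t(\cdot|x)$ have the same support $\mathcal S_x$. It contains the supports of every $\mu_t(\cdot|x)$ and of the comparator $\pi^\star(\cdot|x)$.

Define
$$\Delta(x,y):=\sup_{z\in\mathcal S_x}r(x,z)-r(x,y),\qquad \operatorname{Reg}(\pi):=\mathbb E_{\rho,\pi}\Delta,\qquad \bar\pi_T:=\frac1T\sum_{t<T}\pi_t .$$
We take $D_0:=\mathbb E_\rho\mathrm{KL}(\pi^\star\|\pi_0)$ and $C_t:=\operatorname{ess\,sup}\pi^\star/\mu_t$ to be finite.

**The encoder.** Divide $I=[-W,W]$ into $m\ge2$ bins of width $\varsigma$. Fix $\sigma>0$ and put $\beta:=\sigma/\varsigma$. Let $\Gamma(s)=(p_i(s))_i$ be the bin probabilities of $\mathcal N(s,\sigma^2)$ conditioned on $I$, and let $\mathcal I(s)$ be their Fisher information. The tied loss for a target histogram $q$ is $\ell_q(g):=-\sum_iq_i\log p_i(g)$.

For an interval $H$, let $V_H(s)$ be the variance of $\mathcal N(s,\sigma^2)$ conditioned on $H$. We write $V_i$ when $H$ is bin $i$.

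**The noise.** The observed target is $r(x,y)-r(x,y')+\xi$, where $\xi$ is independent of the triple and has a fixed symmetric law. Adding i.i.d. noise of *any* law to the two rewards gives such a $\xi$, even if that law is skewed or has no mean. Set
$$L(g,a):=\mathbb E\,\ell_{\Gamma(a+\xi)}(g),\qquad \mathcal R_{t,x}(f):=\mathbb E_{\pi_t\otimes\mu_t}L\big(f(y)-f(y'),\,r(x,y)-r(x,y')\big).$$

**Assumption 2 (Excess risk).** $\mathbb E_\rho\big[\mathcal R_{t,x}(f_t)-\inf_{f:\mathcal S_x\to\mathbb R}\mathcal R_{t,x}(f)\big]\le\varepsilon_t$.

**Assumption 3 (Bounded update).** $|f_t-\mathbb E_{\pi_t}f_t|\le A_t\le A$.

For $\xi=0$ these are the three assumptions of the source paper. With noise, Assumption 2 compares against the best *potential*, so an exact tabular fit has $\varepsilon_t=0$. Corollary F.2 of the source paper compares against the best prediction for each pair separately, which in general no potential attains.

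## 3 Rates are preserved under noise

The proofs are in Appendices A–C.

### 3.1 Calibration for every encoder

For $G\ge0$ define
$$\gamma(G):=\sigma^{-2}\min_{|g|\le G}\min_i\big(V_I(g)-V_i(g)\big),\qquad \omega:=\sigma^{-2}V_{[-\varsigma/2,\varsigma/2]}(0).$$
Lemma A.2 of the source paper states that $V_I(s)\ge\sigma^2v(c)$ for $c>0$ and $|s|\le W-c\sigma$. In terms of the standard normal density $\varphi$ and distribution function $\Phi$,
$$v(c):=1-2\big(c\varphi(c)+\Phi(-c)\big)-\Big(\frac{2\varphi(c)}{1-2\Phi(-c)}\Big)^2,\qquad v(3)\approx0.97063 .$$

**Theorem 1 (Global convexity).** *Let $m\ge2$ and $W,\sigma>0$.*

1. *For every $G$, every $q$, and $|g|\le G$, we have $0<\gamma(G)\le\sigma^2\ell_q''(g)\le1$. In particular, for $|a|,|g|\le G$,*
$$(g-a)^2\le\frac{2\sigma^2}{\gamma(G)}\,\mathrm{KL}\big(\Gamma(a)\|\Gamma(g)\big).$$
2. *$\gamma(W)$ is at least a positive constant depending only on $\beta$.*
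3. *We have $\omega<1$, $\omega\le1/(12\beta^2)$, and $\gamma(W-c\sigma)\ge v(c)-\omega$ for $0<c\le W/\sigma$.*

*Remarks.* The source paper proves the lower bound $v(c)-1/(4\beta^2)$ and must assume it is positive, which excludes all $\beta\le1/2$. Part 2 needs neither a threshold nor a margin. At $(\beta,c)=(0.75,3)$, part 3 lowers the calibration constant from $3.80\sigma^2$ to $2.44\sigma^2$. The upper curvature bound rules out any constant below $2\sigma^2$.

### 3.2 What the noisy regression learns

Fix $G\ge\max\{2A,B\}$. Put $\gamma:=\gamma(G)$, $\kappa:=2\sigma^2/\gamma$, and $F(a):=\sigma^2\,\mathbb E\,\mathcal I(a+\xi)$. The function $F$ is continuous with values in $(0,1]$. Define
$$\lambda:=(1-\omega)\min_{|a|\le B}F(a),\qquad \Lambda:=\frac{\max_{|a|\le B}F(a)}{(1-\omega)\gamma},\qquad M:=\frac{2(\Lambda-\lambda)}{\gamma}.$$
Two cases allow better values. On-policy we take $M:=0$. For $\xi=0$ we take $\lambda:=\Lambda:=1$ and $M:=0$. In all cases $0<\lambda\le\min\{1,\Lambda\}$, and we set
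$$\lambda_\star:=\lambda-(1-\gamma)M,\qquad k:=16(\Lambda+M)/\lambda .$$

Call $G$ *admissible* if $\xi=0$, or $G>3\Lambda B$, or $G\ge G_0$. The finite number $G_0$, defined in Appendix B, depends only on the encoder, the noise law, and $B$. Thus an admissible $G$ always exists. It is a parameter of the analysis and places no condition on $W$.

**Proposition 1 (The population minimizer).** *Let $G$ be admissible, and fix $t$ and $x$. The risk $\mathcal R_{t,x}$ has a minimizer $f^\circ$, unique up to a constant, with oscillation at most $G$. Put*
$$\bar\Delta:=\mathbb E_{\pi_t}\Delta,\qquad U(y):=\mathbb E_{z\sim\pi_t}\big(\Delta(z)-\Delta(y)\big)_+ .$$
*For a suitable constant $c_0$, the function $d:=c_0-f^\circ$ satisfies $|d|\le G$ and*
$$\lambda\Delta-MU\le d\le\Lambda\Delta. \tag{1}$$
*Moreover, for every $z\in\mathcal S_x$,*
$$f^\circ(z)-\mathbb E_{\pi_t}f^\circ\ge\lambda_\star\bar\Delta-\Lambda\Delta(z). \tag{2}$$

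*Proof idea.* Each of $\pi_t$ and $\mu_t$ defines an increasing curve from rewards to fitted values. The minimizer lies between the two curves, at a position that depends on $\mu_t/\pi_t$. Antisymmetry forces the curves to agree on average under a law dominated by a multiple of $\pi_t$. This limits how far the fit can reverse the reward order.

### 3.3 Performance bound

Write
$$\mathcal B_T:=\frac{D_0}{\eta T}+\frac{\eta}{2T}\sum_{t<T}A_t^2+\frac1T\sum_{t<T}\sqrt{C_t\kappa\varepsilon_t}.$$
This is the bound of the source paper, with our $\kappa$ in place of its $\kappa_{\rm HL}$.

**Theorem 2 (HL-REBEL without a bias floor).** *Consider any encoder and any symmetric noise law. Let Assumptions 1–3 hold, and let $G$ be admissible.*

*(a) For every $\eta>0$,*
$$\lambda_\star\operatorname{Reg}(\bar\pi_T)\le\Lambda\operatorname{Reg}(\pi^\star)+\mathcal B_T .$$

*(b) If $\lambda_\star>0$ and $\eta\le\lambda_\star/(4G(\Lambda+M))$, then*
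$$\frac{\lambda_\star}{2}\operatorname{Reg}(\bar\pi_T)\le\Lambda\operatorname{Reg}(\pi^\star)+\frac{D_0}{\eta T}+\frac1T\sum_{t<T}\Big(\sqrt{C_t\kappa\varepsilon_t}+2\eta\kappa\varepsilon_t\Big).$$

*(c) Whatever the sign of $\lambda_\star$, if $\eta\le1/(3kG)$, then*
$$\frac\lambda8\operatorname{Reg}(\bar\pi_T)\le\Lambda\operatorname{Reg}(\pi^\star)+\frac{D_0+2k\log(1+T)}{\eta T}+2(4k)^k\sqrt{\frac\kappa T\sum_{t<T}C_t\varepsilon_t}\,.$$

For $\xi=0$, part (a) reads $J(\pi^\star)-J(\bar\pi_T)\le\mathcal B_T$ for every comparator. Under the support design of the source paper we may take $G=W-c\sigma$, which gives its main theorem with a strictly smaller constant. Our statement also holds when that design or the smoothing threshold fails.

With noise, take an optimal comparator and suppose $C_t\le C$ and $\varepsilon_t\le\varepsilon$. At a constant step size, part (c) gives
$$\operatorname{Reg}(\bar\pi_T)=O\Big(\frac{D_0+\log(1+T)}{T}+\sqrt{C\varepsilon}\Big).$$
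The constants depend only on the encoder, the noise law, $R$, and $A$. No reward gap is assumed, and the number of responses does not enter. When $\lambda_\star>0$, part (b) removes both the logarithm and the large constant.

*Proof idea.* Parts (a) and (b) insert (2) into the KL telescope. If $\lambda_\star\le0$, inequality (2) no longer shows that the best response gains on the average response. Inequality (1) still shows that it gains on the worse responses drawn from $\pi_t$. For (c), we therefore add the logarithm of a high moment of $\Delta$ to the KL potential. Capping this moment at a multiple of the current regret preserves the square-root dependence on $\varepsilon$.

### 3.4 Explicit constants

**Corollary 1.** *Let $\beta=0.75$ and $G:=W-3\sigma\ge\max\{2A,9R\}$. Define*
$$p_{\rm in}:=\inf_{|a|\le B}\Pr\big(|a+\xi|\le W-3\sigma\big).$$
*Under Assumptions 1–3 and for an optimal comparator, $\kappa\le2.44\sigma^2$ and*
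$$\operatorname{Reg}(\bar\pi_T)\le\begin{cases}\mathcal B_T/(0.7\,p_{\rm in})&\text{on-policy, if }p_{\rm in}>0,\\[2pt] \mathcal B_T/(p_{\rm in}-0.62)&\text{for arbitrary }\mu_t,\text{ if }p_{\rm in}>0.62.\end{cases}$$

These factors depend on the frequency of outliers and are independent of their size.

## 4 What cannot be improved

Let $h(a):=\arg\min_gL(g,a)$. This function is odd and strictly increasing (Lemma A.2). The difference $h(a)-a$ is the boundary bias.

**Theorem 3 (Lower bounds).** *Each statement holds with one context and tabular softmax policies.*

*(a) (Inlier probability.) Take the encoder of Corollary 1, $p\in(0,1]$, and an integer $C\ge2$. There is a noise law with $p_{\rm in}=p$ such that, for all small $\varepsilon$, some on-policy run with an optimal comparator has $C_t=C$, $A_t=0$, $\varepsilon_t\le\varepsilon$, and*
$$\operatorname{Reg}(\pi_t)\ge\frac{\sigma\sqrt{C\varepsilon}}{6p}\qquad\text{for every }t.$$

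*(b) (Suboptimal comparators.) Suppose $h$ is not linear on $[0,R]$. There are $c_*,A>0$ such that, for every $\eta$, some sequence of runs with $T\to\infty$ satisfies Assumptions 1–3 with $C_t=1$ and $D_0=\log3$, while*
$$\frac1T\sum_{t<T}\varepsilon_t\to0,\qquad J(\pi^\star)-J(\bar\pi_T)\to c_*.$$

*(c) (Response-dependent noise.) Suppose $h(a)<a$ for some $a\in(0,R]$. Add the noise only to pairs that contain the optimal response. There is a three-response instance, with a fixed base distribution covering that response, on which exact population fits give $\inf_t\operatorname{Reg}(\pi_t)>0$ for every $\eta$.*

Appendix D gives the proof, and noise laws that satisfy the hypotheses of (b) and (c). Part (a) matches the on-policy regression term of Corollary 1, which is at most $2.3\sigma\sqrt{C\varepsilon}/p$. By part (b), no multiple of $\mathcal B_T$ bounds $J(\pi^\star)-J(\bar\pi_T)$ for all comparators. By part (c), a bound that allows pair-dependent noise, as Corollary F.2 of the source paper does, must contain a bias term.

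## 5 Discussion

**Takeaway.** When all responses share a noise law and the policy class can fit the population minimizer, the boundary only slows learning and amplifies regression error. When the noise depends on the response, it can prevent convergence to the optimum.

**Open problem.** The factor $(4k)^k$ is very large, and we do not claim it is sharp. We do not know whether a polynomial in $k$ suffices when $\lambda_\star\le0$.

**Limitations.** As in the source paper, $\varepsilon_t$ and $C_t$ are supplied population quantities. A restricted class may represent $r$ but not $f^\circ$, and then $\varepsilon_t$ includes that approximation error. Our results are therefore consistent with the finite-horizon deficits that the source paper measures on restricted classes. We report no experiments.

## References

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

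Anonymous. Categorical regression in REBEL: Rate preservation, boundary bias, and no general robustness. Submission to ICLR 2027, 2026.

J. Chen. A partial order on uncertainty and information. *Journal of Theoretical Probability*, 2013. arXiv:1108.1505.

J. A. de Vries, N. Lawrence, and Z. Dai. Follow the winners: Conservative policy improvement with the cross-entropy method for critic-free RFT. arXiv:2610.03361, 2026.

T. d'Orsi, G. Novikov, and D. Steurer. Consistent regression when oblivious outliers overwhelm. *ICML*, 2021.

R. Ellis, J. Monroe, and C. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. *Communications in Mathematical Physics*, 1976.

J. Farebrother et al. Stop regressing: Training value functions via classification for scalable deep RL. *ICML*, 2024.

Z. Gao et al. REBEL: Reinforcement learning via regressing relative rewards. *NeurIPS*, 2024.

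A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, and D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

E. Imani, K. Luedemann, S. Scholnick-Hughes, E. Elelimy, and M. White. Investigating the histogram loss in regression. *JMLR*, 2026.

E. Imani and M. White. Improving regression performance with distributional losses. *ICML*, 2018.

X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 2011.

A. Rajkumar and S. Agarwal. A statistical convergence perspective of algorithms for rank aggregation from pairwise data. *ICML*, 2014.

A. Siththaranjan, C. Laidlaw, and D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024.

H. Yu. Ordinal credit assignment: Multi-step reinforcement learning from comparisons alone. arXiv:2605.06375, 2026.

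## A Geometry of the tied loss

Let $\bar m(s)$ and $m_i(s)$ be the means of $\mathcal N(s,\sigma^2)$ conditioned on $I$ and on bin $i$. Differentiation under the integral gives the identities of Lemma A.1 in the source paper:
$$\sigma^2(\log p_i)'=m_i-\bar m,\quad \sigma^2m_i'=V_i,\quad \sigma^2\ell_q'=\bar m-\sum_iq_im_i,\quad \sigma^4\ell_q''=V_I-\sum_iq_iV_i. \tag{3}$$
They also give $\mathcal I(s)=\ell''_{\Gamma(s)}(s)=\sigma^{-4}\operatorname{Var}_{i\sim\Gamma(s)}m_i(s)$.

### A.1 Truncated variances

**Lemma A.1.** *Let $H$ be a bounded interval.*

*(i) $V_H(s)$ increases strictly when $H$ is enlarged. In particular, $V_H(s)<\sigma^2$.*

*(ii) $V_H(s)$ decreases with the distance from $s$ to the midpoint of $H$. In particular, $V_H(s)\le|H|^2/12$.*

Part (i) is classical; see Chen (2013). Part (ii) is a one-site inequality of GHS type (Ellis et al., 1976). It supplies property (M), which the source paper leaves unproved. We give direct proofs of both.

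*Proof.* Let $Y$ have the conditioned law, with density $\varrho$ and mean $y_0$.

(i) The derivative of the variance in the right endpoint $b$ is $\varrho(b)[(b-y_0)^2-V_H]$. The survival function $S$ of $b-Y$ is log-concave with $S(0)=1$. Hence $S(u+u')\le S(u)S(u')$, strictly when $u,u'<|H|<u+u'$. Integrating over $u,u'\ge0$ gives $\frac12\mathbb E(b-Y)^2<(b-y_0)^2$, so the derivative is positive. Reflection handles the left endpoint. Letting $H\uparrow\mathbb R$ gives the last claim.

(ii) Take $H=[-b,b]$ and $s>0$, so that $y_0>0$. Put $D(u):=\varrho(y_0+u)-\varrho(y_0-u)$. This function has constant sign on $(0,b-y_0)$, is negative on $(b-y_0,b+y_0)$, and vanishes beyond. Since $\int_0^\infty uD(u)\,du=0$, the first sign is positive. Therefore
$$\sigma^2V_H'(s)=\mathbb E(Y-y_0)^3=\int_0^\infty u\big(u^2-(b-y_0)^2\big)D(u)\,du<0.$$
At $s=0$ the density is even and decreasing in $|y|$, so its variance is at most that of the uniform law. □

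### A.2 Proof of Theorem 1

Lemma A.1(i) gives $V_i<V_I<\sigma^2$ everywhere. Part 1 follows from (3), compactness, and Taylor's theorem at $a$, where $\ell'_{\Gamma(a)}(a)=0$.

For $g\in I$, Lemma A.1(ii) shows that a bin containing $g$ has the largest $V_i(g)$. The support contains that bin and a neighbor. By (i), translation, and reflection,
$$\gamma(W)\ge\sigma^{-2}\min_{0\le s\le\varsigma}\big(V_{[0,2\varsigma]}(s)-V_{[0,\varsigma]}(s)\big)>0.$$
By scaling, the right side depends only on $\beta$. This proves part 2.

Finally, Lemma A.1 gives $V_i\le\omega\sigma^2$, $\omega<1$, and $\omega\sigma^2\le\varsigma^2/12$. Together with $V_I\ge\sigma^2v(c)$, this proves part 3. □

### A.3 The noisy score

**Lemma A.2.** *The function $\psi:=\sigma^2\partial_gL$ is $C^1$. It satisfies $|\psi|\le2W$ and $\psi(-g,-a)=-\psi(g,a)$. For all $g$ and $a$,*
$$\gamma(|g|)\le\partial_g\psi\le1,\qquad(1-\omega)F(a)\le-\partial_a\psi\le\frac{F(a)}{1-\omega}.$$
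*For each $a$, the function $\psi(\cdot,a)$ takes both signs.*

*Proof.* By (3), $\psi(g,a)=\bar m(g)-\sum_i\mathbb E[p_i(a+\xi)]\,m_i(g)$. All the means lie in $I$. This bounds $\psi$ and justifies differentiation under the expectation without moment conditions. Oddness follows from the symmetry of the bins and of $\xi$. Theorem 1 bounds $\partial_g\psi$.

With $s=a+\xi$, identity (3) gives
$$-\partial_a\psi=\sigma^{-2}\,\mathbb E\operatorname{Cov}_{i\sim\Gamma(s)}\big(m_i(s),m_i(g)\big).$$
Since $m_{i+1}(g)=\varsigma+m_i(g-\varsigma)$ and $0\le m_i'\le\omega$, consecutive bin means differ by an amount in $[(1-\omega)\varsigma,\varsigma]$. Thus, for $i\ne j$,
$$1-\omega\le\frac{m_i(g)-m_j(g)}{m_i(s)-m_j(s)}\le\frac1{1-\omega}.$$
Write the covariance as half the expected product of differences at two independent indices. It is then within these factors of $\operatorname{Var}m_i(s)=\sigma^4\mathcal I(s)$, as claimed.

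As $g\to\infty$, we have $\bar m(g)\to W$. The first bin has positive weight and $m_1(g)\le W-\varsigma$, so $\psi(g,a)>0$ for large $g$. Oddness gives the other sign. □

## B Proof of Proposition 1

For $\xi=0$, Gibbs' inequality and strict convexity give $f^\circ=r$, and we take $d=\Delta$. Now consider general $\xi$. Drop $t$ and $x$, and let $r_-$ and $r_+$ be the infimum and supremum of $r$ on $\mathcal S_x$.

**Step 1 (existence).** Choose $G_1>0$ with $c_1:=\psi(G_1,B)>0$. For $|a|\le B$ and $g\ge G_1$ we have $\psi(g,a)\ge c_1$. Since $L\ge0$, it follows by symmetry that $\sigma^2L(g,a)\ge c_1(|g|-G_1)$ for all $g$. Every $f$ with $\mathcal R(f)\le\mathcal R(0)$ therefore satisfies
$$\mathbb E_{\pi\otimes\mu}|f(y)-f(y')|\le G_2:=G_1+\frac{\sigma^2}{c_1}\max_i\log\frac1{p_i(0)}. \tag{4}$$
Normalize $f$ to vanish at an atom of $\mu$. As $\pi$ has full support, (4) bounds each coordinate. A diagonal argument and Fatou's lemma give a minimizer, and strict convexity makes it unique. We call it $f$ in this appendix.

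**Step 2 (two curves).** For $\nu\in\{\pi,\mu\}$ and $s\in[r_-,r_+]$, put
$$\Psi_\nu(u,s):=\mathbb E_{y'\sim\nu}\,\psi\big(u-f(y'),\,s-r(y')\big).$$
By Lemma A.2 and dominated convergence, $\Psi_\nu(\cdot,s)$ has a unique zero $\phi_\nu(s)$, which is increasing and $C^1$ in $s$. Differentiating the risk in $f(y)$ and using oddness gives
$$\pi(y)\,\Psi_\mu(f(y),r(y))+\mu(y)\,\Psi_\pi(f(y),r(y))=0. \tag{5}$$
Hence $\phi_-(r(y))\le f(y)\le\phi_+(r(y))$, where $\phi_-:=\min(\phi_\pi,\phi_\mu)$ and $\phi_+:=\max(\phi_\pi,\phi_\mu)$.

**Step 3 (range).** Put $u_+:=\phi_+(r_+)$ and $u_-:=\phi_-(r_-)$. The values of $f$ and of both curves lie in $[u_-,u_+]$. We show that $u_+-u_-\le G$. For suitable $\nu_\pm\in\{\pi,\mu\}$,
$$\mathbb E_{\nu_+}\psi(u_+-f,\,r_+-r)=0=\mathbb E_{\nu_-}\psi(f-u_-,\,r-r_-). \tag{6}$$
The integrands are at least $-2W$, and at least $c_1$ when their first argument is at least $G_1$. So both $\nu_+(f>u_+-G_1)$ and $\nu_-(f<u_-+G_1)$ are at least $c_2:=c_1/(c_1+2W)$. By (4) and the triangle inequality, $\mathbb E_{\nu_+\otimes\nu_-}|f(y)-f(y')|\le2G_2$. Thus
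$$u_+-u_-\le G_0:=2G_1+2G_2/c_2^2 .$$

It remains to treat the case $G>3\Lambda B$. Write $[g]:=\min(|g|,G)$. For $g\ge0$ and $|a|\le B$, Lemma A.2 gives $\psi(g,a)\ge\gamma([g]-\Lambda B)$. By (6), both $\mathbb E_{\nu_+}[u_+-f]$ and $\mathbb E_{\nu_-}[f-u_-]$ are at most $\Lambda B$.

Now let $g=f(y)-f(y')$ and $a=r(y)-r(y')$ under $\pi\otimes\mu$. Stationarity under rescaling of $f$ and Chebyshev's association inequality give
$$0=\mathbb E\,g\psi(g,a)\ge\gamma\,\mathbb E|g|\,\big(\mathbb E[g]-\Lambda B\big).$$
Hence $\mathbb E[g]\le\Lambda B$. Draw $y\sim\nu_+$ and $y'\sim\nu_-$, independently if the laws differ and with $y=y'$ otherwise. Subadditivity of $[\cdot]$ yields $[u_+-u_-]\le3\Lambda B<G$, so $u_+-u_-<G$.

All arguments of $\psi$ below therefore lie in $[-G,G]\times[-B,B]$, where
$$\gamma\le\partial_g\psi\le1,\qquad\lambda\le-\partial_a\psi\le\gamma\Lambda. \tag{7}$$
By implicit differentiation, $\phi_\pi$ and $\phi_\mu$ have difference quotients in $[\lambda,\Lambda]$. The same then holds for $\phi_\pm$.

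**Step 4 (inequality (1)).** Set $d:=\phi_-(r_+)-f$. Then $|d|\le G$, and $f\ge\phi_-(r)$ gives $d\le\Lambda\Delta$.

The difference $\chi:=\phi_\mu-\phi_\pi$ is $(\Lambda-\lambda)$-Lipschitz. Let $\alpha(y):=\Psi_\pi(f(y),r(y))$ and $w:=\pi/(\pi+\mu)$. By (7),
$$\Psi_\nu(f(y),r(y))=c_\nu(y)\big(f(y)-\phi_\nu(r(y))\big)\quad\text{with }c_\nu(y)\in[\gamma,1].$$
Combining these two identities with (5) gives
$$\alpha=\tilde w\,\chi(r),\qquad\tilde w:=\frac{\pi}{\pi/c_\pi+\mu/c_\mu}\in[\gamma w,\,w].$$
Oddness gives $\mathbb E_\pi\alpha=0$, and Cauchy–Schwarz gives $\mathbb E_\pi w\ge1/2$. So the probability law $\tilde\pi\propto\tilde w\pi$ satisfies
$$\tilde\pi\le(2/\gamma)\pi,\qquad\mathbb E_{\tilde\pi}\chi(r)=0.$$

Fix $y$, and let $s$ minimize $|\chi|$ on $[r(y),r_+]$. If $\chi(s)>0$, then $\chi\ge\chi(s)$ on that interval. For every $z$ we then have
$$\chi(r(z))\ge\chi(s)-(\Lambda-\lambda)\big(\Delta(z)-\Delta(y)\big)_+ .$$
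Averaging under $\tilde\pi$ gives $\chi(s)\le MU(y)$. The negative case is symmetric, so $|\chi(s)|\le MU(y)$. On-policy, $\chi=0$ and this holds with $M=0$. Finally,
$$d(y)\ge\big(\phi_-(r_+)-\phi_-(s)\big)-|\chi(s)|+\big(\phi_+(s)-\phi_+(r(y))\big)\ge\lambda\Delta(y)-MU(y).$$

**Step 5 (inequality (2)).** Let $K(y,y'):=\psi(f(y)-f(y'),r(y)-r(y'))$. Extend this bounded antisymmetric kernel bilinearly to measures. Put
$$\pi_1:=w\pi,\qquad\mu_1:=(1-w)\mu,\qquad o:=(1-w)\pi=w\mu.$$
Then $\pi=\pi_1+o$ and $\mu=\mu_1+o$, so $\pi_1$ and $\mu_1$ have the same mass $Z\ge1/2$.

Equation (5) says $\alpha(y)=w(y)K(y,\pi_1-\mu_1)$. Since $\mathbb E_\pi\alpha=0$ and $K(\pi_1,\pi_1)=0$, we obtain $K(\pi_1,\mu_1)=0$. Thus $Q:=\operatorname{diag}(o)+\pi_1\otimes\mu_1/Z$ is a coupling of $\pi$ and $\mu$ with $\mathbb E_QK=0$.

Given $z$, draw $(y,y')$ from $w(z)Q+(1-w(z))\operatorname{diag}(\pi)$. Then $y\sim\pi$ and $\mathbb EK(y,y')=0$. Also $\mathbb EK(z,y')=0$, by (5) at $z$. The mean value theorem and (7) give
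$$K(z,y')-K(y,y')=c\,\big(f(z)-f(y)\big)-b\,\big(\Delta(y)-\Delta(z)\big),$$
with random coefficients $c\in[\gamma,1]$ and $b\in[\lambda,\gamma\Lambda]$. Taking expectations,
$$\mathbb E\big[c\,(f(z)-f(y))\big]\ge\lambda\bar\Delta-\gamma\Lambda\Delta(z).$$
Since $U\le\bar\Delta$, inequality (1) gives $f(z)-f(y)\ge-M\bar\Delta-\Lambda\Delta(z)$. Hence
$$c\,(f(z)-f(y))\le f(z)-f(y)+(1-\gamma)\big(M\bar\Delta+\Lambda\Delta(z)\big).$$
The last two displays give (2). □

## C Proof of the performance theorem

### C.1 Transfer of the regression error

Let $b_t:=f_t-f_t^\circ$ and $e_t:=\mathbb E_{\pi^\star}b_t-b_t$. Both potentials have oscillation at most $G$, and the risk is stationary at $f_t^\circ$. Theorem 1 therefore gives
$$\mathbb E_{\rho\otimes\pi_t\otimes\mu_t}\big(b_t(y)-b_t(y')\big)^2\le\kappa\varepsilon_t .$$
The left side is at least $\mathbb E_\rho\operatorname{Var}_{\pi_t}b_t$. Applying also Jensen's inequality and $\pi^\star\le C_t\mu_t$, we obtain
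$$\mathbb E_\rho\operatorname{Var}_{\pi_t}b_t\le\kappa\varepsilon_t,\qquad\mathbb E_{\rho,\pi_t}e_t^2\le C_t\kappa\varepsilon_t. \tag{8}$$

### C.2 Parts (a) and (b), and Corollary 1

Fix $x$. Write $\mathrm{KL}_t:=\mathrm{KL}(\pi^\star\|\pi_t)$, $\Delta^\star:=\mathbb E_{\pi^\star}\Delta$, and $\tilde f_t:=f_t-\mathbb E_{\pi_t}f_t$. The update rule and (2) give
$$\mathrm{KL}_{t+1}-\mathrm{KL}_t=-\eta\,\mathbb E_{\pi^\star}\tilde f_t+\log\mathbb E_{\pi_t}e^{\eta\tilde f_t},\qquad\mathbb E_{\pi^\star}\tilde f_t\ge\lambda_\star\bar\Delta_t-\Lambda\Delta^\star+\mathbb E_{\pi_t}e_t .$$
Hoeffding's lemma bounds the logarithm by $\eta^2A_t^2/2$. Summing over $t$, averaging over $x$, and applying (8) proves (a).

For (b) we use self-bounding, as in Theorem 4 of the source paper. The step-size condition implies $\eta A\le1$. Since $e^s\le1+s+s^2$ for $s\le1$, the logarithm is at most
$$\eta^2\operatorname{Var}_{\pi_t}f_t\le2\eta^2\big(\mathbb E_{\pi_t}d_t^2+\operatorname{Var}_{\pi_t}b_t\big).$$
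By (1) and $|d_t|\le G$, we have $\mathbb E_{\pi_t}d_t^2\le G(\Lambda+M)\bar\Delta_t$. This term contributes at most $\eta\lambda_\star\bar\Delta_t/2$. Summing as before proves (b).

For Corollary 1, Theorem 1 gives $1-\omega\ge23/27$ and $\gamma\ge0.8224$. Also $\gamma p_{\rm in}\le F\le1$ on $[-B,B]$. Hence $\kappa\le2.44\sigma^2$, $\lambda\ge0.7p_{\rm in}$, and $\Lambda\le1.43$. The range $G$ is admissible because $3\Lambda B<9R$. On-policy, $\lambda_\star=\lambda$. In general,
$$\lambda_\star\ge\lambda-0.432(\Lambda-\lambda)\ge p_{\rm in}-0.62 .$$
Now apply (a). □

### C.3 Part (c)

Fix $x$ and $\tau\in(0,B]$. Define
$$X:=\Delta+\tau,\qquad\bar X_t:=\mathbb E_{\pi_t}X,\qquad\theta_t:=5k^2\bar X_t,\qquad N_\theta(s):=s\min(s,\theta)^{k-1}.$$
Our potential function is
$$P_t:=\mathrm{KL}_t+\log\mathbb E_{\pi_t}N_{\theta_t}(X).$$
We bound one increment. Drop the index $t$, and let $\mathbb E$ denote expectation under $\pi_t$. Let $\nu\propto N_\theta(X)\,\pi_t$, and put
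$$S:=\mathbb E_\nu X,\qquad n:=\frac{\mathbb Ee^2}{\lambda\tau}.$$
Since $N_\theta$ is increasing, $S\ge\bar X\ge\bar\Delta$. Recall that $k\ge16$ and $\Lambda+M=\lambda k/16$.

**Step 1 (the update).** Set $u:=d+\lambda\tau+e$ and $\zeta:=\mathbb E_{\pi^\star}d+\lambda\tau$. By (1), $\zeta\le\Lambda\Delta^\star+\lambda\tau$. By the definitions, $u=\mathbb E_{\pi^\star}f_t-f_t+\zeta$. Thus $|u|\le3G$ and $\eta|u|\le1/k$. As $\mathrm{KL}_{t+1}-\mathrm{KL}_t=-\eta\,\mathbb E_{\pi^\star}f_t$, we have exactly
$$P_{t+1}-P_t=\eta\zeta+\log\frac{\mathbb E\big[N_{\theta_{t+1}}(X)\exp(-\eta u)\big]}{\mathbb EN_\theta(X)}. \tag{9}$$
Inequality (1) gives $\lambda X-MU-|e|\le u\le\Lambda X+|e|$. For $|s|\le1$ we have $\exp(-s)\le1+\max(-s/2,-2s)$. Therefore
$$\exp(-\eta u)-1\le\eta\big(-\lambda X/2+2MU+2|e|\big). \tag{10}$$

**Step 2 (order reversals).** Where $X>\theta/2$, we have $U\le\bar X\le2X/(5k^2)$. For $0<s\le\theta/2$ and any $s'>0$,
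$$N_\theta(s)(s'-s)_+=s^k(s'-s)_+\le s'N_\theta(s')/k .$$
For $s'\le\theta$ this follows by maximizing over $s$. For $s'>\theta$ it follows from $s^k\le2^{-k}\theta^k$. Averaging over two independent copies of $X$ gives $\mathbb E_\nu[U;\,X\le\theta/2]\le S/k$. Hence
$$2M\,\mathbb E_\nu U\le2M\Big(\frac1k+\frac2{5k^2}\Big)S\le0.15\,\lambda S. \tag{11}$$

**Step 3 (regression error).** We have
$$\mathbb EN_\theta(X)\ge(\bar X/2)^{k-1}\,\mathbb E[X;\,X\ge\bar X/2]\ge(\bar X/2)^k.$$
So $\nu/\pi_t\le H_kX/\bar X$, where $H_k:=2(10k^2)^{k-1}$. Using $2|e|\le\lambda X/8+8e^2/(\lambda X)$ and $\bar X\ge\tau$, we get
$$2\,\mathbb E_\nu|e|\le\lambda S/8+8H_kn. \tag{12}$$

**Step 4 (the moving cap).** Let $j:=(\log(\theta_{t+1}/\theta))_+$. Assumption 3 gives $j\le2\eta A\le1/k$. Consequently,
$$N_{\theta_{t+1}}(X)\le N_\theta(X)\big(1+2kj\,\mathbf 1\{X>\theta\}\big).$$
Since $\exp(-\eta u)\le2$, equation (9) yields
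$$P_{t+1}-P_t\le\eta\zeta+\mathbb E_\nu\big[\exp(-\eta u)-1\big]+4kj\,\nu(X>\theta). \tag{13}$$

We need a finer bound on $j$. From $\pi_{t+1}\propto\pi_t\exp(-\eta u)$, the bound $\log s\le s-1$, and Jensen's inequality,
$$\log\frac{\bar X_{t+1}}{\bar X}\le\frac{\mathbb E\big[X(\exp(-\eta u)-1)\big]}{\bar X}+\eta\,\mathbb Eu .$$
The first term is at most $\eta(2M\bar X+2n)$, by (10), $U\le\bar X$, and $2X|e|\le\lambda X^2/2+2e^2/\lambda$. For the second,
$$\mathbb Eu\le\Lambda\bar X+\sqrt{\lambda\tau n}\le2\Lambda\bar X+n.$$
Thus $j\le\eta(\lambda k\bar X/8+3n)$. Markov's inequality gives $\nu(X>\theta)\le\min\{1,\,S/(5k^2\bar X)\}$, so
$$4kj\,\nu(X>\theta)\le\eta\big(\lambda S/10+12kn\big). \tag{14}$$

**Step 5 (summation).** Insert (10), (11), (12), and (14) into (13). The coefficient of $\eta\lambda S$ is $-0.5+0.15+0.125+0.1=-1/8$. Also $8H_k+12k\le(4k)^{2k}$. Therefore
$$P_{t+1}-P_t\le\eta\Big(\Lambda\Delta^\star+\lambda\tau-\frac\lambda8\bar\Delta_t+(4k)^{2k}\frac{\mathbb E_{\pi_t}e_t^2}{\lambda\tau}\Big).$$
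We have $P_0\le\mathrm{KL}_0+k\log(B+\tau)$ and $P_T\ge k\log\tau$. Put $E:=\frac\kappa T\sum_{t<T}C_t\varepsilon_t$. Summing, averaging over $x$, and using (8) gives
$$\frac\lambda8\operatorname{Reg}(\bar\pi_T)\le\Lambda\operatorname{Reg}(\pi^\star)+\frac{D_0+k\log(1+B/\tau)}{\eta T}+\lambda\tau+\frac{(4k)^{2k}E}{\lambda\tau}.$$
Choose $\tau:=\max\{B/T,\,(4k)^k\sqrt E/\lambda\}$. If $\tau>B$, the claim already follows from $\operatorname{Reg}\le B$. Otherwise the last two terms sum to at most $\lambda B/T+2(4k)^k\sqrt E$. Since $\eta\lambda B\le1\le k\log(1+T)$, this proves (c). □

## D Lower bounds

Every run starts from the uniform policy. We specify updates up to their normalizing constants.

### D.1 Proof of Theorem 3(a)

We adapt the instance in Theorem 3 of the source paper. Let $\xi=0$ with probability $p$, and let $\xi=\pm N$ with probability $(1-p)/2$ each. As $|s|\to\infty$, we have $\sigma^4\mathcal I(s)\le V_I(s)\to0$. For large $N$, therefore, $p_{\rm in}=p$ and $F\le2p$ on $[-B,B]$.

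Take $C$ responses. One has reward $a:=\sigma\sqrt{C\varepsilon}/(3p)$ and the others have reward $0$. For small $\varepsilon$ we have $a\le R$ and $h(a)\le G$. Let $f_t=0$, so that every iterate is uniform and $C_t=C$.

Pairs with zero gap are fitted optimally. The other pairs have probability at most $2/C$. By strong convexity and Lemma A.2, each has excess loss
$$L(0,a)-L(h(a),a)\le\frac{\psi(0,a)^2}{2\gamma\sigma^2}\le\frac{2p^2a^2}{(1-\omega)^2\gamma\sigma^2}\le\frac{4p^2a^2}{\sigma^2}.$$
No potential does better than these pairwise minima, so the excess risk is at most $8p^2a^2/(C\sigma^2)\le\varepsilon$. The regret is $a(1-1/C)\ge a/2$. □

*The same laws meet the hypotheses of (b) and (c).* Take $p<1/3$. Near zero, $h'\le2p/((1-\omega)\gamma)<1$, so $h(a)<a$ for small $a>0$. As $N\to\infty$, the function $h$ converges pointwise to the minimizer $h_\infty(a)$ for the target $p\Gamma(a)+\frac{1-p}2(\delta_1+\delta_m)$. By the implicit function theorem, $h_\infty$ is analytic and strictly increasing. It is also bounded, because this target has $\sum_iq_im_i(g)\le W-(1-p)\varsigma/2$ while $\bar m(g)\to W$. So $h_\infty$ is linear on no interval, and $h$ is nonlinear on $[0,R]$ for large $N$.

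### D.2 Proof of Theorem 3(b)

Choose $a,b\in(0,R]$ with $h(a)/a>h(b)/b$. Give responses $y_+,y_0,y_-$ the rewards $a,0,-b$, and set $\mu_t=\pi^\star=\delta_{y_0}$. Every pair contains $y_0$, so the best potential is $(h(a),0,-h(b))$. For an integer $n$, use the following potentials in order.

| Number of rounds | $f(y_+)$ | $f(y_0)$ | $f(y_-)$ |
|---|---|---|---|
| $n$ | $h(a)$ | $0$ | $0$ |
| $n^2$ | $h(a)$ | $0$ | $h(a)$ |
| $2n$ | $0$ | $0$ | $h(a)$ |
| $\lfloor n^2h(a)/h(b)\rfloor$ | $-h(b)$ | $0$ | $-h(b)$ |

Assumption 3 holds with $A=\max\{h(a),h(b)\}$. Throughout the second phase, the log-weight of $y_+$ exceeds both others by at least $\eta nh(a)$. Throughout the fourth phase, the same holds for $y_-$. In both phases the dominant response is fitted optimally, so the excess risk tends to zero uniformly as $n\to\infty$.

The other phases have bounded risk and occupy a vanishing fraction of the rounds. Thus the average excess risk tends to zero, and
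$$J(\pi^\star)-J(\bar\pi_T)\to\frac{b\,h(a)-a\,h(b)}{h(a)+h(b)}>0.\qquad\square$$

### D.3 Proof of Theorem 3(c)

Choose $b\in(h(a),a)$. Give responses $y_2,y_1,y_0$ the rewards $a,b,0$, and let $\mu$ put mass $\epsilon$ on $y_2$ and $1-\epsilon$ on $y_0$. Let $\psi_0$ be the noiseless score. Write the exact fit as $(u_2,u_1,0)$. Its stationarity equations are
$$(1-\epsilon)\,\psi_0(u_1,b)+\epsilon\,\psi(u_1-u_2,\,b-a)=0,$$
$$\big(\pi(y_2)(1-\epsilon)+\pi(y_0)\epsilon\big)\,\psi(u_2,a)+\pi(y_1)\,\epsilon\,\psi(u_2-u_1,\,a-b)=0.$$
The scores are bounded and strictly increasing in their first argument. As $\epsilon\to0$, the first equation gives $u_1\to b$ uniformly in $\pi$. The second gives $u_2\to h(a)$ uniformly over policies with $\pi(y_2)\ge1/3$.

Fix $\epsilon$ so small that $u_1>h(a)>0$ always, and $u_2<u_1$ whenever $\pi(y_2)\ge1/3$. The second equation also places $u_2$ between $h(a)$ and $u_1+h(a-b)$ for every $\pi$.

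Since $u_1>0$, we have $\pi_t(y_1)\ge\pi_t(y_0)$ for all $t$. Consider the ratio $\pi_t(y_2)/\pi_t(y_1)$. When it is at least $1$, we have $\pi_t(y_2)\ge1/3$, so it decreases. Otherwise it grows by a factor of at most $e^{\eta h(a-b)}$. It therefore never exceeds $e^{\eta h(a-b)}$, and
$$\operatorname{Reg}(\pi_t)\ge\frac{a-b}{1+e^{\eta h(a-b)}}\qquad\text{for every }t.\qquad\square$$
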